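\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\title{The Limits of Regularized Follow the Leader in\\ Markov Decision Processes with Changing Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rivera Cardoso, Wang and Xu showed that Regularized Follow the Leader (RFTL) over occupancy measures has regret $O(\sqrt{\tau T\ln(|S||A|)}\ln T)$ in a Markov Decision Process (MDP) with changing rewards and mixing time $\tau$. We determine how far a different regularizer can improve this. We construct an MDP on which every algorithm that acts on the cumulative reward has regret $\Omega(\sqrt{\tau T\ln|A|})$, while an algorithm that also remembers the last reward has regret $O(\sqrt{T\ln|A|}+\tau\ln|A|)$. No bounded memory is enough in general. On one three-state MDP, the best regret with the last $k<\tau$ rewards is $\tilde\Theta((\tau/(k+1))^{1/4}\sqrt T)$. Finally, for $\ln^3|A|\le|S|\le|A|$ and large $T$, the best worst-case regret of RFTL over all regularizers is $\Theta(\sqrt{T\ln|A|}+\sqrt{\tau T}(\ln|S|\ln|A|)^{1/4})$. A sum of two entropies attains this rate, and it can exceed the minimax regret by a factor of $\tau^{1/4}$.
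\end{abstract}

\section{Introduction}

This paper studies MDPs whose transitions are known and whose rewards change arbitrarily from one period to the next. The decision maker sees each reward function after acting, and competes over $T$ periods with the best stationary policy.

Rivera Cardoso, Wang and Xu \cite{RWX} treat this problem as online linear optimization over the polytope $\Delta_M$ of stationary occupancy measures. In period $t$ their algorithm plays the policy induced by
\begin{equation}\label{eq:rftl}
\mu_t\in\arg\max_{\mu\in\Delta_M}\ \ip{L_{t-1}}{\mu}-R_t(\mu),\qquad L_{t-1}=r_1+\dots+r_{t-1},
\end{equation}
where $R_t$ is a multiple of the negative entropy, restricted to a subset of $\Delta_M$. Their regret bound is $O(\tau+\sqrt{\tau T\ln(|S||A|)}\ln T)$. They compare it with the lower bound $\Omega(\sqrt{T\ln|A|})$ for prediction with expert advice. The two differ by about $\sqrt\tau$.

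When an MDP is easier than this bound suggests, can a better regularizer take advantage of it? Without states the answer is yes. For online linear optimization over symmetric convex sets, some regularizer is always optimal up to a constant factor \cite{SST,GSJ}. We show that with states the answer is no. The cumulative reward does not record the order in which rewards arrived, and losing this information can cost the whole factor $\sqrt\tau$.

\subsection{Main Results}

We say that an algorithm has \emph{window} $k$ if its action depends only on the time, the current state, the cumulative reward, the last $k$ reward functions and a random seed. Every algorithm of the form \eqref{eq:rftl} has window $0$.

Our first result (Theorem~\ref{thm:gap}) is an MDP on which every algorithm with window $0$ has regret $\Omega(\sqrt{\tau T\ln|A|})$. This is the upper bound of \cite{RWX} without its factor $\ln T$. On the same MDP, window $1$ gives regret $O(\sqrt{T\ln|A|}+\tau\ln|A|)$, which for large $T$ is the rate for expert advice. The same separation holds between windows $k$ and $k+1$ for every fixed $k$.

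We then ask how long the window has to be. Theorem~\ref{thm:window} gives a single MDP with three states and two actions on which the optimal regret with window $k<\tau$ is $(\tau/(k+1))^{1/4}\sqrt T$, up to a factor $O(\sqrt{\min\{k+1,\ln T\}})$.

Last, Theorem~\ref{thm:worst} identifies the best guarantee in terms of $\tau,|S|,|A|,T$ that any regularizer can give, when $\ln^3|A|\le|S|\le|A|$. Compared with \cite{RWX}, the sum $\ln|S|+\ln|A|$ that multiplies $\tau$ becomes the geometric mean $\sqrt{\ln|S|\ln|A|}$, and this is best possible. Unrestricted algorithms do better, so no form of RFTL is minimax optimal.

\subsection{Related Work}

Online MDPs were introduced in \cite{EKM,YMS}. The algorithm MDP-E of \cite{EKM} has regret $O(\tau^2\sqrt{T\ln|A|})$, and the power of $\tau$ was later reduced to $3/2$ \cite{NGSA}. Methods based on occupancy measures \cite{ZN,DGS,RWX} give $\tilde O(\sqrt{\tau T})$, which \cite{ZLZ} lists as the best known static regret. Their analyses for mixing MDPs charge the algorithm for each change of occupancy measure, and \cite{ZLZ} makes this an explicit reduction to experts with switching costs. Our examples show that this charge is real for RFTL even on MDPs where other algorithms avoid it.

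Earlier results on the optimality of RFTL are positive. Besides the universality theorems \cite{SST,GSJ}, the paper \cite{KDK} proves that RFTL is optimal in the worst case for online convex optimization with memory. Its lower bounds hold for all algorithms, so they do not separate RFTL from other methods. The closest negative results that we know concern other problems. Algorithms driven by cumulative rewards can be exploited by a strategic opponent \cite{BMSW}. An algorithm that sees \emph{only} its last few rewards must use their order \cite{SV}. Our algorithms keep the full cumulative reward, and we measure ordinary regret. We know of no earlier separation between all regularizers and the optimal regret in this model.

Several tools are borrowed. The algorithms for Theorems~\ref{thm:gap} and~\ref{thm:window} extrapolate from recent rewards, as optimistic methods do \cite{RS}, but here the purpose is to cancel the inertia of the state. The adversary for Theorem~\ref{thm:window} uses a time-varying form of reward shaping \cite{NHR}, and it hides a signal in noise as the insider of \cite{Kyle} does. Theorem~\ref{thm:worst} uses a random access code \cite{ANTV} as a transition kernel.

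\section{Problem Formulation: Online MDP with a Window}

An MDP $M$ has finite sets $S$ and $A$ of at least two states and two actions, a known kernel $P$, and a known initial law $d_1$. Reward functions $r_1,\dots,r_T:S\times A\to[-1,1]$ are fixed before play. In period $t$ the algorithm observes $s_t$, chooses $a_t$, earns $r_t(s_t,a_t)$ and then observes $r_t$. Its regret is
\[
\sup_\pi\E\sum_{t=1}^T r_t(s_t^\pi,a_t^\pi)-\E\sum_{t=1}^T r_t(s_t,a_t),
\]
where $\pi$ ranges over stationary policies. Let $P^\pi$ be the transition matrix of $\pi$. We use the mixing condition of \cite{EKM,RWX}, with an integer $\tau\ge2$.

\begin{assumption}\label{as:mix}
For all stationary $\pi$ and all distributions $\nu,\nu'$ on $S$, we have $\|\nu P^\pi-\nu'P^\pi\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$.
\end{assumption}

Write $L_t=r_1+\dots+r_t$, with $L_t=0$ for $t\le0$.

\begin{definition}
An algorithm has \emph{window $k$} if it draws a seed $\omega$ before play and, in period $t$, draws $a_t$ from a distribution $F_t(s_t,L_{t-1},\dots,L_{t-1-k},\omega)$. The measurable maps $F_t$ may depend on $M$ and $T$. We write $\V_k(M)$ for the infimum of the worst-case regret over these algorithms, and $\V(M)$ for the infimum over all algorithms.
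\end{definition}

Window $0$ covers \eqref{eq:rftl} with any sequence of regularizers and constraint sets, convex or not. It covers Follow the Perturbed Leader with fresh or reused noise. It also covers \textsc{Large-MDP-RFTL} of \cite{RWX} with any features, penalties and number of gradient steps, when the inner solver starts from a fixed point. Optimistic RFTL that predicts from the last $k$ rewards has window $k$.

Throughout, $K=k+1$ and $p=1/\tau$. The letters $c,C$ denote positive absolute constants.

\section{Preliminaries}

\subsection{Occupancy Measures}

The polytope $\Delta_M$ consists of the distributions $\mu$ on $S\times A$ whose state marginal $\nu$ satisfies $\nu(s')=\sum_{s,a}\mu(s,a)P(s'|s,a)$. Such a $\mu$ induces the policy $\pi(a|s)=\mu(s,a)/\nu(s)$, taken to be uniform where $\nu(s)=0$. Then $\nu P^\pi=\nu$. The following estimate is standard \cite{EKM,RWX}.

\begin{lemma}\label{lem:track}
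If an algorithm plays the policies induced by $\mu_1,\dots,\mu_T\in\Delta_M$, with marginals $\nu_t$, then its expected reward differs from $\sum_t\ip{r_t}{\mu_t}$ by at most
\[
3\tau+(\tau+1)\sum_{t<T}\|\nu_{t+1}-\nu_t\|_1 .
\]
In particular, a stationary policy with occupancy measure $\mu$ earns $\ip{L_T}{\mu}$ up to $3\tau$.
\end{lemma}
\begin{proof}
If $d_t$ is the law of $s_t$, the error in period $t$ is at most $\|d_t-\nu_t\|_1$. Assumption~\ref{as:mix} gives $\|d_{t+1}-\nu_{t+1}\|_1\le e^{-1/\tau}\|d_t-\nu_t\|_1+\|\nu_{t+1}-\nu_t\|_1$. Sum over $t$, using $\sum_{j\ge0}e^{-j/\tau}\le\tau+1$ and $2(\tau+1)\le3\tau$.
\end{proof}

\subsection{Hub MDPs}

All our examples belong to one family. A \emph{hub MDP} has actions $A=\{\pm1\}^n$, a finite set of labels $X\subseteq\{\pm1\}^n$, and distributions $Q_a$ on $X$ with mean $\epsilon a$. It also has an exit rate $\alpha\in(0,1/2]$ and a cycle length $\ell$. Its states are a hub $o$ and the side states $(x,i)$, with $x\in X$ and $1\le i\le\ell$.
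\begin{itemize}
\item From $o$, action $a$ leads with probability $\alpha$ to $(x,1)$, where $x\sim Q_a$. Otherwise the state remains $o$.
\item From $(x,i)$, every action leads to $o$ with probability $p$. Otherwise the state moves to $(x,i+1)$, where $\ell+1$ is read as $1$.
\end{itemize}
Every transition puts mass at least $p$ on $o$, so Assumption~\ref{as:mix} holds.

Call $0$ the \emph{position} of $o$, and $i$ the position of $(x,i)$. The position is a Markov chain. With $\theta=1-(1-p)^\ell$, its stationary law is
\[
q_0=\frac{p}{p+\alpha},\qquad q_i=\frac{\alpha q_0}{\theta}(1-p)^{i-1}\quad(1\le i\le\ell).
\]
The initial position has law $q$, and the initial label has law $|A|^{-1}\sum_aQ_a$.

\begin{lemma}\label{lem:hub}
Fix the rewards and an algorithm with window $k$. Let $u_t=\E_\omega F_t(o,L_{t-1},\dots,L_{t-1-k},\omega)$. Let $v_t$ be uniform on $A$ for $t\le0$, and let
\begin{equation}\label{eq:filter}
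v_t=(1-\theta)v_{t-\ell}+\theta u_t\qquad(t\ge1).
\end{equation}
Then $\Pr(s_t=o,a_t=a)=q_0u_t(a)$ and $\Pr(s_t=(x,i))=q_i\sum_av_{t-i}(a)Q_a(x)$.
\end{lemma}
\begin{proof}
The transitions of the position do not involve actions or labels. The position is therefore independent of $\omega$ and has law $q$ in every period, which gives the first identity. The second holds at $t=1$. It passes from $t$ to $t+1$ because $q_{i+1}=(1-p)q_i$ and $\alpha q_0u_t+(1-p)q_\ell v_{t-\ell}=q_1v_t$.
\end{proof}

\section{A Lower Bound for Every Regularizer}

In this section we take the hub MDP with $\alpha=1/2$, $\ell=K$, $X=A$ and $Q_a$ the point mass at $a$. An action chosen at the hub commits the decision maker for about $\tau$ periods.

\begin{theorem}\label{thm:gap}
Let $0\le k<\tau$, $n\ge1$ and $T\ge C\tau n$. This MDP has $|A|=2^n$ actions and $K|A|+1$ states, and it satisfies
\[
\V_k(M)\ge \frac{c}{K^2}\sqrt{\tau T\ln|A|},\qquad
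\V_{k+1}(M)\le C\left(\sqrt{KT\ln|A|}+\tau\ln|A|\right).
\]
\end{theorem}

For example, take $k=0$, $n=1$ and $\tau=\lceil\sqrt T\rceil$. The MDP has three states. Every regularizer gives regret $\Omega(T^{3/4})$, and remembering one more reward gives $O(\sqrt T)$.

The lower bound uses only comparators that always play the same action. It therefore also holds for the $\Phi$-MDP-regret of \cite{RWX}, when the $d=|A|$ features are the occupancy measures of these policies. It applies to MDP-E with exponential weights as well. On our reward sequences, the differences between $Q$-values at the hub are linear in $r_t$ and independent of the policy, so MDP-E acts there with window $0$.

\subsection{Proof Idea for Theorem~\ref{thm:gap}}

Take $k=0$ and two actions, and let the state labelled $x\in\{\pm1\}$ pay $\gamma_tx$. By \eqref{eq:filter}, the worth of the action in period $t$ is a discounted average $b_t$ of the \emph{future} values of $\gamma$. The algorithm sees only the sum $\Gamma_{t-1}$ of the past values.

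We let $\Gamma_t$ be the projection of a planar curve onto a random direction. If the vector representing $b_t$ is perpendicular to the vector representing $\Gamma_{t-1}$, then every function of $\Gamma_{t-1}$ earns zero in expectation. On a turning curve, the average future velocity points further inward than the present velocity. So the curve can spiral outward while that average stays perpendicular to the radius. At unit speed its squared radius grows by about $2\tau$ per period. The best fixed action then earns order $\sqrt{\tau T}$.

For the upper bound, we invert \eqref{eq:filter}. The algorithm exaggerates each change in the exponential weights by $1/\theta$, so that the distribution of labels follows these weights exactly. The proof is in Appendix~\ref{app:gap}.

\section{An Online MDP That Needs a Long Window}

The MDP in Theorem~\ref{thm:gap} depends on $k$, and its size grows with $k$. We now take $\alpha=p$, $\ell=n=1$, $X=\{\pm1\}$ and $Q_a(x)=(1+\epsilon ax)/2$ with $\epsilon=\tau^{-1/2}$. An action now has an immediate effect and a weak lasting effect.

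\begin{theorem}\label{thm:window}
For this MDP with three states and two actions, every $0\le k<\tau$ and every $T\ge300\tau^2$,
\[
\frac{c}{\sqrt{\min\{K,\ln T\}}}\left(\frac{\tau}{K}\right)^{1/4}\sqrt T\ \le\ \V_k(M)\ \le\ C\left(\frac{\tau}{K}\right)^{1/4}\sqrt T .
\]
\end{theorem}

Thus regret $O(\sqrt T)$ is attainable, but only with a window of length $\Omega(\tau/\ln^2T)$. For every fixed $k$ the two bounds agree up to a constant.

{\bf Proof Idea for Theorem~\ref{thm:window}.}
The adversary again projects a curve, now in $K+2$ dimensions. The worth of each action is represented by a unit vector orthogonal to everything in the window. The adversary also schedules future rewards at the side states, and cancels their effect with immediate rewards at the hub. This shifts the visible cumulative reward by order $\epsilon\tau$ in a hidden direction. Each step can have a component of order $K^{-1/2}$ in that direction before the window reveals it. The squared radius then grows by order $\epsilon\tau/\sqrt K$ per period. The matching algorithm adds a fast correction to slow exponential weights and restarts the correction every $K$ periods. See Appendix~\ref{app:window}.

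\section{The Best Worst-Case Bound for RFTL}

Inertia acts only through the state marginal $\nu$, so we regularize $\nu$ separately. Let
\[
B=\sqrt{T\ln(|S||A|)}+\sqrt{\tau T}\,\big(\ln|S|\,\ln(|S||A|)\big)^{1/4}.
\]

\begin{algorithm}[htb]
\caption{RFTL with two entropies}\label{alg:two}
\begin{algorithmic}
\STATE set $\lambda_1=B/\ln(|S||A|)$ and $\lambda_2=B/\ln|S|$
\STATE set $R(\mu)=\lambda_1\sum_{s,a}\mu(s,a)\ln\mu(s,a)+\lambda_2\sum_s\nu(s)\ln\nu(s)$
\FOR{$t=1,\dots,T$}
\STATE play the policy induced by $\mu_t=\arg\max_{\mu\in\Delta_M}\ip{L_{t-1}}{\mu}-R(\mu)$, and observe $r_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:worst}
Under Assumption~\ref{as:mix}, Algorithm~\ref{alg:two} has regret at most $3B+6\tau$. Conversely, suppose that $\max\{3,\ln^3|A|\}\le|S|\le|A|$, $0\le k<\tau$ and $T\ge C\tau^2\ln|A|$. Then some MDP of these sizes satisfies Assumption~\ref{as:mix} and $\V_k(M)\ge cB/K$. In this range, therefore,
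\[
\sup_M\V_0(M)=\Theta\left(\sqrt{T\ln|A|}+\sqrt{\tau T}\,(\ln|S|\ln|A|)^{1/4}\right),
\]
and the same holds for every fixed window.
\end{theorem}

Since $B\le2\sqrt{\tau T\ln(|S||A|)}$, the upper bound improves on Theorem~1 of \cite{RWX} for all sizes. It needs no shrinking of $\Delta_M$. To compare it with unrestricted algorithms, we use the following benchmark.

\begin{proposition}\label{prop:bench}
Under Assumption~\ref{as:mix}, $\V(M)\le C\big(\sqrt{T\ln(|S||A|)}+\sqrt{\tau T\ln|S|}+\tau\big)$.
\end{proposition}

Take $\tau$ large, $|S|=\tau^4$ and $|A|=|S|^\tau$. Then the best regularizer has worst-case regret of order $\tau^{3/4}\sqrt{T\ln|S|}$, while the minimax regret is $O(\sqrt{\tau T\ln|S|})$.

{\bf Proof Idea for Theorem~\ref{thm:worst}.}
The two entropies limit the movement of $\nu_t$ to order $1/\sqrt{\lambda_1\lambda_2}$ per period, which produces the geometric mean. For the converse, the label encodes the $n\approx\log_2|A|$ bits of the action so that each bit is retained with bias $\epsilon\approx\sqrt{\ln|S|/n}$. We run the adversary of Theorem~\ref{thm:window} on one bit at a time. See Appendix~\ref{app:worst}.

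\section{Conclusion}

In an online MDP the order of past rewards matters. An algorithm that ignores it can lose a factor $\sqrt\tau$ on a given MDP, and a factor $\tau^{1/4}$ in the worst case over MDPs. A second entropy improves the bound of \cite{RWX}, and in the range of Theorem~\ref{thm:worst} no regularizer improves it further.

Our lower bounds do not cover algorithms that keep other summaries of the past, such as discounted sums or mirror descent iterates with active projections. We leave open the remaining factor in Theorem~\ref{thm:window} for growing $k$, and the best rate for RFTL outside the range of Theorem~\ref{thm:worst}.

\appendix

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Each lower bound uses a random reward sequence that is independent of the algorithm. A bound on the expected regret then gives a fixed sequence with at least that regret. Bold letters denote Euclidean vectors. We begin with two elementary facts.

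\begin{lemma}\label{lem:tools}
(a) Let $\bz$ be uniform on a sphere centered at the origin, and let $\mathbf e$ be orthogonal to a subspace $V$. If $u$ is a bounded measurable function of the projection of $\bz$ onto $V$, then $\E[u\ip{\bz}{\mathbf e}]=0$.

(b) Suppose that $hv_j=(h-1)v_{j-1}+u_j$ and $\gamma_j=hb_{j-1}-(h-1)b_j$ for $i<j\le N$. Then
\[
\sum_{j=i+1}^N\gamma_jv_{j-1}=\sum_{j=i+1}^Nb_ju_j+h(b_iv_i-b_Nv_N).
\]
\end{lemma}
\begin{proof}
For (a), reflection in $\mathbf e^\perp$ preserves $u$ and the law of $\bz$, and changes the sign of $\ip{\bz}{\mathbf e}$. For (b), sum the identity $\gamma_jv_{j-1}=b_ju_j+hb_{j-1}v_{j-1}-hb_jv_j$.
\end{proof}

The next lemma constructs the spiral.

\begin{lemma}\label{lem:spiral}
Let $h\ge1$ and $N\ge160000h$. There is a random sequence $\gamma_1,\dots,\gamma_N\in[-1,1]$, with partial sums $\Gamma_j$, that has the following property. If $v_0\in[-1,1]$, each $u_j\in[-1,1]$ is a measurable function of $\Gamma_{j-1}$, and $hv_j=(h-1)v_{j-1}+u_j$, then
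\[
\E\Big[|\Gamma_N|-\sum_{j=1}^N\gamma_jv_{j-1}\Big]\ge\frac{\sqrt{hN}}8+h .
\]
\end{lemma}
\begin{proof}
Identify the plane with $\mathbb C$. Put $W=\sqrt{hN}/4$, so that $100h\le W\le N/4$. Choose $w\in\mathbb C$ with
\[
|w|=\frac1W,\qquad \operatorname{Re}w=\frac{1+h}{W^2+h}.
\]
This is possible because the last quantity lies between $h/W^2$ and $2h/W^2\le1/W$. Let $z=1-w$. Then $|z|^2\le1-(2h-1)/W^2\le1-16/N$.

Let $N_0=\lceil N/4\rceil$. For $N_0\le j\le N$ define
\[
\bG_j=Wz^{N-j},\qquad \mathbf b_j=\frac{Ww}{1-hw}\,z^{N-j},
\]
and for $0\le j<N_0$ let $\bG_j=(j/N_0)\bG_{N_0}$. Since $N-N_0\ge N/2$, we have $|\bG_{N_0}|\le e^{-4}W\le W/50$. Also $|\mathbf b_j|\le2$. For $j>N_0$,
\[
\bG_j-\bG_{j-1}=Wwz^{N-j}=h\mathbf b_{j-1}-(h-1)\mathbf b_j .
\]
Hence all increments of $\bG$ have length at most $1$. Moreover, for $j>N_0$,
\[
\operatorname{Re}\frac{\bG_{j-1}}{\mathbf b_j}=\operatorname{Re}\frac{(1-w)(1-hw)}{w}=(W^2+h)\operatorname{Re}w-(1+h)=0,
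\]
so $\mathbf b_j\perp\bG_{j-1}$.

Let $\bz$ be uniform on the unit circle, and set $\Gamma_j=\ip{\bz}{\bG_j}$ and $b_j=\ip{\bz}{\mathbf b_j}$. The first $N_0$ terms of $\sum_j\gamma_jv_{j-1}$ contribute at most $W/50$. By Lemma~\ref{lem:tools}(b), the rest contribute at most $\sum_{j>N_0}b_ju_j+4h$. This last sum has mean zero by Lemma~\ref{lem:tools}(a). Finally, $\E|\Gamma_N|=2W/\pi$, and $2W/\pi-W/50-4h\ge W/2+h$.
\end{proof}

For the upper bounds we must also choose actions at the side states, where they affect only the immediate reward. Let $\eta_0=\sqrt{2\ln|A|/T}$. At a side state $s$, our algorithms play $a$ with probability proportional to $\exp(\eta_0L_{t-1}(s,a))$. Define
\[
\Lambda_t(s)=\frac1{\eta_0}\ln\Big(\frac1{|A|}\sum_ae^{\eta_0L_t(s,a)}\Big),\qquad
\tilde r_t(s)=\Lambda_t(s)-\Lambda_{t-1}(s)\in[-1,1],
\]
\[
g_t(a)=q_0r_t(o,a)+\sum_{x,i}q_iQ_a(x)\tilde r_t(x,i),\qquad G_t=\sum_{j\le t}g_j .
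\]
Then $g_t(a)\in[-1,1]$, and $G_t$ is a function of $L_t$, equal to $0$ for $t\le0$.

\begin{lemma}\label{lem:side}
If such an algorithm plays $u_t$ at the hub, its regret is at most $\max_aG_T(a)-\sum_tJ_t+\sqrt{2T\ln|A|}+3\tau$, where
\[
J_t=q_0\sum_au_t(a)r_t(o,a)+\sum_{a,x,i}q_iv_{t-i}(a)Q_a(x)\tilde r_t(x,i).
\]
\end{lemma}
\begin{proof}
By Hoeffding's lemma, the expected reward at a side state $s$ is at least $\tilde r_t(s)-\eta_0/2$. By Lemma~\ref{lem:hub}, the algorithm earns at least $\sum_tJ_t-\eta_0T/2$. We also have $\max_aL_T(s,a)\le\Lambda_T(s)+\ln|A|/\eta_0$. By Lemma~\ref{lem:track}, a stationary policy therefore earns at most $\max_aG_T(a)+\ln|A|/\eta_0+3\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Put $h=1/\theta$. Since $\ell=K\le\tau$ and $\alpha=1/2$,
\[
\frac\tau K\le h\le\frac{2\tau}K,\qquad q_0=\frac2{\tau+2},\qquad q_K\ge\frac{1-q_0}{K}(1-p)^{\tau-1}\ge\frac1{2eK}.
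\]

\emph{Lower bound.} Let $N=\lfloor T/(Kn)\rfloor$, which is at least $160000h$ for $C$ large enough. Draw $n$ independent copies $\gamma^1,\dots,\gamma^n$ of the sequence in Lemma~\ref{lem:spiral}. For $1\le\iota\le n$ and $1\le j\le N$, round $j$ of phase $\iota$ is the period $t=K((\iota-1)N+j)$. In that period set $r_t((x,K),a)=\gamma_j^\iota x_\iota$. All other rewards are zero.

Fix a phase $\iota$ and condition on the earlier phases. Let $\bar u_t,\bar v_t$ be the means of $a_\iota$ under $u_t,v_t$. By Lemma~\ref{lem:hub}, the algorithm earns $q_K\gamma_j^\iota\bar v_{t-K}$ in round $j$, and $h\bar v_t=(h-1)\bar v_{t-K}+\bar u_t$. Rewards occur only at multiples of $K$, so $L_{t-1}=\dots=L_{t-K}$. Thus $\bar u_t$ is a function of $\Gamma_{j-1}^\iota$, and Lemma~\ref{lem:spiral} applies.

Compare with the policy that always plays the action with coordinates $a_\iota=\operatorname{sign}\Gamma_N^\iota$. For this policy $|\bar v_{jK}-a_\iota|=(1-\theta)^j$, so it earns at least $q_K(|\Gamma_N^\iota|-h)$ in phase $\iota$. The expected regret is therefore at least
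\[
\frac{nq_K\sqrt{hN}}8\ge\frac{c}{K^2}\sqrt{\tau Tn}.
\]

\emph{Upper bound.} Let $\eta=\min\{1/(2\tau),\sqrt{\ln|A|/(KT)}\}$ and $\varphi_t(a)\propto\exp(\eta G_{t-1}(a))$. At the hub, play
\[
u_t=h\varphi_t-(h-1)\varphi_{t-K}.
\]
This depends only on $L_{t-1}$ and $L_{t-1-K}$, so the algorithm has window $K=k+1$. It is a probability distribution, because $\varphi_t(a)/\varphi_{t-K}(a)\ge e^{-2\eta K}\ge(1-p)^K=1-1/h$. By \eqref{eq:filter} and induction, $v_t=\varphi_t$ for all $t$.

Exponential weights satisfy $\|\varphi_{t+1}-\varphi_t\|_1\le\eta$ and $\max_aG_T(a)-\sum_t\ip{g_t}{\varphi_t}\le\ln|A|/\eta+\eta T/2$; see \cite{Hazan}. Hence $\|v_{t-i}-\varphi_t\|_1\le K\eta$ for $i\le K$, and $q_0\|u_t-\varphi_t\|_1\le q_0hK\eta\le4\eta$. It follows that $J_t\ge\ip{g_t}{\varphi_t}-(K+4)\eta$. By Lemma~\ref{lem:side}, the regret is at most
\[
\frac{\ln|A|}\eta+(K+5)\eta T+\sqrt{2T\ln|A|}+3\tau ,
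\]
which gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

We will use the following consequence of H\"older's inequality:
\begin{equation}\label{eq:holder}
\E Y^4\le3(\E Y^2)^2\quad\Longrightarrow\quad\E|Y|\ge\sqrt{\E Y^2/3}.
\end{equation}
The next lemma constructs the adversary. Here $\xi_t$ is the reward at the hub, $\gamma_t$ is the reward at the side states, and $e_t$ is the total worth of the action in period $t$.

\begin{lemma}\label{lem:curve}
Let $1\le K\le\tau$, $0<\epsilon\le K^{-1/2}$ and $N\ge300\tau^2$. There is a random sequence $(\xi_t,\gamma_t,e_t)_{t\le N}$ with $|\xi_t|,|\gamma_t|\le1$ that has the following properties.

(i) For all real $v_0,u_1,\dots,u_N$, with $v_t=(1-p)v_{t-1}+pu_t$,
\[
\sum_t(\xi_tu_t+\epsilon\gamma_tv_{t-1})=\sum_te_tu_t .
\]

(ii) Let $Z_t,\Gamma_t$ be the partial sums of $\xi,\gamma$, equal to $0$ for $t\le0$. If each $u_t\in[-1,1]$ is a measurable function of $(Z_s,\Gamma_s)_{t-K\le s<t}$, then
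\[
\E\Big[\Big|\sum_te_t\Big|-\sum_te_tu_t\Big]\ge c\sqrt{\frac{N(1+\epsilon\tau/\sqrt K)}{\min\{K,\ln N\}}}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a pulse.} Fix a twice continuously differentiable $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1,3]$ and vanishes outside $(0,4)$. For integers $i$, let
\[
E_i=c_0\tau(1-p)^{-i}\chi(i/\tau),\qquad\beta_i=E_i-E_{i-1}.
\]
Since $(1-p)^{-\tau}\in[e,4]$, the first two derivatives of $s\mapsto(1-p)^{-\tau s}\chi(s)$ are bounded by an absolute constant. Choose the absolute constant $c_0>0$ so that $|\beta_i|\le1/8$ and $|\beta_i-\beta_{i-1}|\le1/(2\tau)$ for all $i$. For $\tau<i\le3\tau$ we have $E_{i-1}=(1-p)E_i$, and so
\begin{equation}\label{eq:quiet}
E_i-\tau\beta_i=0,\qquad E_{i-1}\ge c_0\tau\qquad(\tau<i\le3\tau).
\end{equation}

\emph{Step 2: a curve.} Work in $\mathbb R^m$ with $m=K+2$. After the first $144\tau^2$ periods, form as many consecutive epochs of length $5\tau$ as fit before $N$. There are at least $N/(10\tau)$ of them. The $i$th period of an epoch is \emph{active} if $2\tau<i\le3\tau$. So at least $N/10$ periods are active.

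We choose unit vectors $\mathbf e_t$ in order, and a unit vector $\bs$ at the start of each epoch. Put $\mathbf E_t=E_i\bs$ in the $i$th period of that epoch, and $\mathbf E_t=0$ outside epochs. Define
\[
\mathbf b_t=\mathbf E_t-\mathbf E_{t-1},\quad
\bG_t=\mathbf E_t-\tau\mathbf b_t,\quad
\mathbf Y_t=\sum_{s\le t}\mathbf e_s,\quad
\mathbf Z_t=\mathbf Y_t-\epsilon\mathbf E_t ,
\]
all equal to zero for $t\le0$. Then
\begin{equation}\label{eq:incr}
\mathbf Z_t-\mathbf Z_{t-1}=\mathbf e_t-\epsilon\mathbf b_t,\qquad
\bG_t-\bG_{t-1}=\tau\mathbf b_{t-1}-(\tau-1)\mathbf b_t .
\end{equation}
Both increments have length at most $9/8$, and $\mathbf b_0=\mathbf b_N=0$. If an epoch begins after period $t_0$, choose its $\bs$ orthogonal to $\mathbf Z_{t_0}=\mathbf Y_{t_0}$.

Let $V_t=\operatorname{span}\{\mathbf Z_s,\bG_s:t-K\le s<t\}$ and $\lambda=1/(8\sqrt K)$. We claim that the unit vectors $\mathbf e_t$ can be chosen so that $\mathbf e_t\perp V_t$ and, within an epoch,
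\begin{equation}\label{eq:inv}
\ip{\mathbf e_t}{\bs}=\begin{cases}\lambda&\text{if $t$ is active,}\\0&\text{otherwise.}\end{cases}
\end{equation}
In any period for which these conditions hold, $\mathbf e_t\perp\mathbf Z_{t-1}$ and \eqref{eq:quiet} give
\begin{equation}\label{eq:grow}
|\mathbf Y_t|^2-|\mathbf Y_{t-1}|^2=1+2\epsilon\ip{\mathbf E_{t-1}}{\mathbf e_t}\ge1+2c_0\epsilon\lambda\tau\,\mathbb I\{t\text{ is active}\}.
\end{equation}

\emph{Step 3: proof of the claim.} Assume the claim for all periods before $t$. The vector $\bG$ vanishes in the last $\tau$ periods of each epoch. So the vectors $\bG_s$ in $V_t$ are multiples of the current $\bs$, and they are zero if $t$ is outside the epochs. As $m=K+2$, there is a unit vector $\mathbf n_t$ orthogonal to $V_t$ and to the current $\bs$, if there is one. For inactive $t$, take $\mathbf e_t=\mathbf n_t$.

Now let $t$ be active, and put $s=t-K$. By \eqref{eq:quiet}, $V_t$ is spanned by $\mathbf Z_s,\dots,\mathbf Z_{t-1}$ alone. For $0\le j<K$, let $U_j=\operatorname{span}\{\mathbf Z_s,\dots,\mathbf Z_{s+j}\}$, and let $\bs_j$ be the component of $\bs$ orthogonal to $U_j$.

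By \eqref{eq:grow}, $|\mathbf Z_{t_0}|\ge12\tau$. By \eqref{eq:incr}, $|\mathbf Z_s-\mathbf Z_{t_0}|\le4\tau$. Hence $|\ip{\bs}{\mathbf Z_s}|\le4\tau\le|\mathbf Z_s|/2$, and $|\bs_0|^2\ge3/4$.

For $j\ge1$ we have $U_{j-1}\subseteq V_{s+j}$, so $\mathbf e_{s+j}\perp U_{j-1}$. By \eqref{eq:incr}, $U_j$ is the orthogonal sum of $U_{j-1}$ and the line through
\[
\mathbf d=\mathbf e_{s+j}-\epsilon\beta\bs_{j-1},
\]
where $\beta$ is one of the numbers $\beta_i$. Here $|\mathbf d|\ge7/8$, and $|\ip{\mathbf d}{\bs_{j-1}}|\le\lambda+\epsilon/8\le1/(4\sqrt K)$ by \eqref{eq:inv}. Therefore $|\bs_j|^2\ge|\bs_{j-1}|^2-1/(4K)$, and so $|\bs_{K-1}|^2\ge1/2$.

The vector $\lambda\bs_{K-1}/|\bs_{K-1}|^2$ is thus shorter than $1$. It is orthogonal to $V_t$ and to $\mathbf n_t$, and its inner product with $\bs$ is $\lambda$. Adding a suitable multiple of $\mathbf n_t$ gives the unit vector $\mathbf e_t$. This proves the claim. Summing \eqref{eq:grow} yields
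\begin{equation}\label{eq:radius}
|\mathbf Y_N|^2\ge N\Big(1+\frac{c_0\epsilon\tau}{40\sqrt K}\Big).
\end{equation}

\emph{Step 4: a random projection.} Let $\bz$ be uniform on the sphere of radius
\[
\varrho=\tfrac12\max\Big\{1,\sqrt{m/(8\ln N)}\Big\}.
\]
Let $Z_t,\Gamma_t,e_t,b_t$ be the inner products of $\bz$ with $\mathbf Z_t,\bG_t,\mathbf e_t,\mathbf b_t$. Property (i) follows from \eqref{eq:incr} and Lemma~\ref{lem:tools}(b) with $h=\tau$. Extend the functions $u_t$ by zero wherever they are undefined. Since $\mathbf e_t\perp V_t$, Lemma~\ref{lem:tools}(a) gives $\E[e_tu_t]=0$.

A coordinate of a uniform unit vector in $\mathbb R^m$ has second moment $1/m$ and fourth moment $3/(m(m+2))$. By \eqref{eq:holder}, the expectation in (ii) is at least
\[
\varrho|\mathbf Y_N|/\sqrt{3m}\ \ge\ \varrho .
\]

It remains to enforce $|\xi_t|,|\gamma_t|\le1$. This holds surely if $\varrho=1/2$. Otherwise, use the fact that a coordinate of a uniform unit vector exceeds $y$ in absolute value with probability at most $2e^{-my^2/2}$ \cite[Lemma~2.2]{Ball}. With $y=1/(2\varrho)$, the probability of any violation is at most $2N\cdot2N^{-4}$. On that event, replace the whole sequence by zero. This preserves (i). It changes the expectation in (ii) by at most $4N^{-3}\cdot2N\varrho\le\varrho/2$. Since $\varrho^2/m\ge c/\min\{K,\ln N\}$, property (ii) follows from \eqref{eq:radius}.
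\end{proof}

We state the resulting bound for any number of bits, since Theorem~\ref{thm:worst} needs it too.

\begin{lemma}\label{lem:balanced}
Let $M$ be a hub MDP with $\alpha=p$, $\ell=1$ and $0<\epsilon\le K^{-1/2}$. If $K\le\tau$ and $T\ge300\tau^2n$, then
\[
\V_k(M)\ge c\sqrt{\frac{Tn(1+\epsilon\tau/\sqrt K)}{\min\{K,\ln T\}}}.
\]
\end{lemma}
\begin{proof}
Here $q_0=q_1=1/2$ and $\theta=p$. Use $n$ phases of length $N=\lfloor T/n\rfloor$, followed by zero rewards. In phase $\iota$, draw an independent sequence from Lemma~\ref{lem:curve}, and set $r_t(o,a)=\xi_ta_\iota$ and $r_t((x,1),a)=\gamma_tx_\iota$.

Let $\bar u_t,\bar v_t$ be the means of $a_\iota$ under $u_t,v_t$. By Lemma~\ref{lem:hub} and property (i), the expected reward of the phase is
\[
\tfrac12\sum_t(\xi_t\bar u_t+\epsilon\gamma_t\bar v_{t-1})=\tfrac12\sum_te_t\bar u_t .
\]
One fixed action earns $\frac12|\sum_te_t|$ in every phase, since each phase involves a different bit. Given the earlier phases, $\bar u_t$ has the form required by (ii). Summing (ii) over the phases gives the claim.
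\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
The lower bound is Lemma~\ref{lem:balanced} with $n=1$ and $\epsilon=\tau^{-1/2}$.

For the upper bound, identify $u_t$ and $v_t$ with their means in $[-1,1]$, so that $v_0=0$. Put
\[
\psi_t=g_t(1)-g_t(-1)\in[-2,2],\qquad H_t=\sum_{j\le t}\psi_j .
\]
Then $H_t$ is a function of $L_t$. Replacing $v_{t-1}$ by $u_t$ changes $J_t$ by at most $\epsilon|u_t-v_{t-1}|/2$. By Lemma~\ref{lem:side} and $\tau\le\sqrt T$, it suffices to bound
\begin{equation}\label{eq:scalar}
|H_T|-\sum_t\psi_tu_t+\epsilon\sum_t|u_t-v_{t-1}| .
\end{equation}

Set $D=2\sqrt{\tau/K}\ge2$, $\eta=1/\sqrt{DT}$ and $\rho=4D\eta$. Then $8D\eta K\le1$, because $T\ge128\tau^2$. Divide time into blocks $\{jK+1,\dots,(j+1)K\}$ for $j\ge0$. If the last block is incomplete, pad it with $\psi_t=0$, which can only increase \eqref{eq:scalar}. In block $j$, let $z_j=\tanh(\eta H_{jK})$ and play
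\[
u_{jK+1}=z_j,\qquad u_{t+1}=\Pi\Big(u_t-\frac{u_t-z_j}K+\rho\psi_t\Big),
\]
where $\Pi$ is the projection onto $[-1,1]$. This algorithm has window $K-1=k$.

\emph{Reward within a block.} The update is projected gradient ascent with step $\rho$ on the concave functions $f_t(u)=\psi_tu-(u-z_j)^2/(2K\rho)$. By induction $|u_t-z_j|\le2\rho K$, so $|f_t'(u_t)|\le4$. The gradient ascent bound \cite{Hazan} gives, for sums over the block and every $u\in[-1,1]$,
\[
\sum_tf_t(u)-\sum_tf_t(u_t)\le\frac{(u-z_j)^2}{2\rho}+8\rho K .
\]

Let $y_j=H_{(j+1)K}-H_{jK}$ and $\delta_j=z_{j+1}-z_j$. Since $\tanh$ is increasing and $1$-Lipschitz, $y_j\delta_j\ge\delta_j^2/\eta$. The functions $\ln(1\pm\tanh)$ are $2$-Lipschitz and $|y_j|\le2K$, so
\[
|\delta_j|\le(e^{4\eta K}-1)(1-|z_j|)\le8\eta K(1-|z_j|)\le(1-|z_j|)/D .
\]
We may therefore take $u=z_j+D\delta_j$. Using $D-1\ge D/2$, we obtain
\begin{equation}\label{eq:block}
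\sum_t\psi_tu_t\ge y_jz_{j+1}+\frac{D\delta_j^2}{4\eta}+\sum_t\frac{(u_t-z_j)^2}{2K\rho}-8\rho K .
\end{equation}

\emph{The comparator.} Convexity of $H\mapsto\eta^{-1}\ln\cosh(\eta H)$ gives $|H_T|\le\ln2/\eta+\sum_jy_jz_{j+1}$.

\emph{The lag.} Let $\tilde u_t=z_j$ on block $j$, and let $\tilde v_t=(1-p)\tilde v_{t-1}+p\tilde u_t$ with $\tilde v_0=0=z_0$. Then
\[
\tilde u_{t+1}-\tilde v_t=(1-p)(\tilde u_t-\tilde v_{t-1})+\tilde u_{t+1}-\tilde u_t .
\]
Also $\sum_t|v_{t-1}-\tilde v_{t-1}|\le\sum_t|u_t-\tilde u_t|$. Hence
\[
\sum_t|u_t-v_{t-1}|\le\tau\sum_j|\delta_j|+2\sum_t|u_t-\tilde u_t| .
\]

The two quadratic terms in \eqref{eq:block} pay for the lag. Indeed, $\epsilon^2=1/\tau$ gives
\[
\epsilon\tau|\delta_j|-\frac{D\delta_j^2}{4\eta}\le\frac{\tau\eta}D=\frac{KD\eta}4,\qquad
2\epsilon|u_t-z_j|-\frac{(u_t-z_j)^2}{2K\rho}\le2\epsilon^2K\rho\le2\rho .
\]
Apart from the term $\ln2/\eta$, each block contributes at most $41D\eta K$ to \eqref{eq:scalar}. The total is at most $\ln2/\eta+82D\eta T\le C\sqrt{DT}$.
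\end{proof}

\section{Proofs of Theorem~\ref{thm:worst} and Proposition~\ref{prop:bench}}\label{app:worst}

We first construct the labels.

\begin{lemma}\label{lem:code}
Let $n=n_1n_2$ with positive integers $n_1,n_2$. There is a set $X\subseteq\{\pm1\}^n$ with $|X|\le8n_2^2\,2^{n_1}$ whose convex hull contains $(3n_2)^{-1/2}[-1,1]^n$.
\end{lemma}
\begin{proof}
There is a random vector $y\in\{\pm1\}^{n_2}$ that takes at most $8n_2^2$ values and has uniform, four-wise independent coordinates. For $n_2\le4$, use the whole cube. Otherwise use \cite{ABI}, which gives $2^r-1$ five-wise independent uniform signs on a sample space of size $2\cdot4^r$, and take $n_2<2^r\le2n_2$.

Let $X$ consist of all vectors $(\pm y,\dots,\pm y)$ with $n_1$ blocks, where $y$ is one of these values and the signs are arbitrary. For $\vartheta=(\vartheta_1,\dots,\vartheta_{n_1})\in\mathbb R^n$, inequality \eqref{eq:holder} gives
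\[
\max_{x\in X}\ip x\vartheta\ge\sum_i\E|\ip y{\vartheta_i}|\ge\sum_i\frac{\|\vartheta_i\|_2}{\sqrt3}\ge\frac{\|\vartheta\|_1}{\sqrt{3n_2}} .
\]
So the support function of $X$ dominates that of the stated cube.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
\emph{Upper bound.} The negative entropy is $1$-strongly convex in $\ell_1$ on the closed simplex. Write down the optimality inequalities for $\mu_t$ and $\mu_{t+1}$ and add them. This gives
\[
\lambda_1\|\mu_{t+1}-\mu_t\|_1^2+\lambda_2\|\nu_{t+1}-\nu_t\|_1^2\le\ip{r_t}{\mu_{t+1}-\mu_t}\le\|\mu_{t+1}-\mu_t\|_1 .
\]
Hence $\|\mu_{t+1}-\mu_t\|_1\le1/\lambda_1$. Since $y-\lambda_1y^2\le1/(4\lambda_1)$ for all $y$, we also get $\|\nu_{t+1}-\nu_t\|_1\le1/(2\sqrt{\lambda_1\lambda_2})$.

The be-the-leader inequality \cite{Hazan} gives $\sum_t\ip{r_t}{\mu-\mu_{t+1}}\le R(\mu)-R(\mu_1)\le2B$ for every $\mu\in\Delta_M$. Apply Lemma~\ref{lem:track} to the algorithm and to the comparator. The regret is at most
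\[
2B+\frac T{\lambda_1}+\frac{(\tau+1)T}{2\sqrt{\lambda_1\lambda_2}}+6\tau
\le2B+\frac{T\ln(|S||A|)+\tau T\sqrt{\ln|S|\ln(|S||A|)}}B+6\tau\le3B+6\tau .
\]

\emph{Lower bound.} First suppose that $|S|$ exceeds a large absolute constant. Let
\[
n_1=\lfloor\tfrac14\log_2|S|\rfloor,\qquad n_2=\lfloor(\log_2|A|)/n_1\rfloor,\qquad n=n_1n_2 .
\]
Then $\frac12\log_2|A|\le n\le\log_2|A|$. Since $\ln|A|\le|S|^{1/3}$, the set $X$ of Lemma~\ref{lem:code} satisfies $|X|+1\le17|S|^{11/12}+1\le|S|$.

Put $\epsilon=(3n_2K)^{-1/2}$. By Lemma~\ref{lem:code}, for every $a\in\{\pm1\}^n$ there is a distribution $Q_a$ on $X$ with mean $\epsilon a$. Take the hub MDP with these distributions, $\alpha=p$ and $\ell=1$. As $n\epsilon=\sqrt{nn_1/(3K)}$, Lemma~\ref{lem:balanced} gives
\[
\V_k(M)\ge c\sqrt{\frac TK\Big(n+\frac{\tau\sqrt{nn_1}}K\Big)}\ge\frac{cB}K ,
\]
where the last step uses $|S|\le|A|$.

If $|S|$ is at most that absolute constant, then $|A|$ is bounded too. In this case, Lemma~\ref{lem:balanced} with $n=1$, $X=\{\pm1\}$ and $\epsilon=K^{-1/2}$ gives the same bound.

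To reach the exact sizes, add copies of one action and unreachable states that lead to the hub. This preserves Assumption~\ref{as:mix} and the lower bound. Finally, $\tau\le\sqrt T\le B$ in the stated range, so the two bounds match.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
We combine minimax duality \cite{AABR} with posterior sampling \cite{RVR}. The argument is not constructive. Rounding the rewards to multiples of $1/T$ changes the regret by at most $2$. After rounding, both players have finitely many pure strategies. A pure strategy of the learner chooses a map $S\to A$ for each sequence of past rewards. By the minimax theorem, it suffices to bound the expected regret against each known distribution over reward sequences.

Let $\mu^*$ maximize $\ip{L_T}\mu$ over $\Delta_M$. Play the policy $\pi_t$ induced by $\mu_t=\E[\mu^*\mid r_1,\dots,r_{t-1}]\in\Delta_M$. Both $\mu_t$ and its marginal $\nu_t$ are martingales. Their expected entropies telescope, so
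\[
\sum_t\E\,\KL(\mu_{t+1}\|\mu_t)\le\ln(|S||A|),\qquad\sum_t\E\,\KL(\nu_{t+1}\|\nu_t)\le\ln|S| .
\]
By the inequalities of Pinsker and Cauchy--Schwarz,
\[
\E\sum_t\ip{r_t}{\mu^*-\mu_t}=\E\sum_t\ip{r_t}{\mu_{t+1}-\mu_t}\le\sqrt{2T\ln(|S||A|)} .
\]

Define $\tilde d_1=\nu_1$ and $\tilde d_{t+1}=\tilde d_tP^{\pi_t}$. The true laws $d_t$ of the state, given the rewards, satisfy $\sum_t\|d_t-\tilde d_t\|_1\le3\tau$. A stochastic matrix that contracts $\ell_1$ distances between distributions by a given factor contracts relative entropy by at least that factor \cite{Cohen}. Since $\tilde d_{t+1}$ is determined by $r_1,\dots,r_{t-1}$ and $\nu_tP^{\pi_t}=\nu_t$, we get
\begin{align*}
\E\,\KL(\nu_{t+1}\|\tilde d_{t+1})&=\E\,\KL(\nu_{t+1}\|\nu_t)+\E\,\KL(\nu_t\|\tilde d_{t+1})\\
&\le\E\,\KL(\nu_{t+1}\|\nu_t)+e^{-1/\tau}\,\E\,\KL(\nu_t\|\tilde d_t).
\end{align*}
Hence $\sum_t\E\,\KL(\nu_t\|\tilde d_t)\le(\tau+1)\ln|S|$, and so $\sum_t\E\|\nu_t-\tilde d_t\|_1\le\sqrt{2(\tau+1)T\ln|S|}$.

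The reward in period $t$ is at least $\ip{r_t}{\mu_t}-\|\nu_t-d_t\|_1$. Together with Lemma~\ref{lem:track} for the comparator, this gives
\[
\V(M)\le\sqrt{2T\ln(|S||A|)}+\sqrt{2(\tau+1)T\ln|S|}+6\tau+2 .\qedhere
\]
\end{proof}

\end{document}
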